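# ON THE LASSERRE HIERARCHY FOR COMPACT CONVEX PROBLEMS WITH A POSITIVE DEFINITE HESSIAN AT THE MINIMIZER: FINITE CONVERGENCE WITHOUT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasserre hierarchy of a convex polynomial optimization problem converges finitely if there is a Slater point, the quadratic module is Archimedean, and the Hessian of the objective is positive definite at the minimizer. [E. de Klerk and M. Laurent, *SIAM J. Optim.* **21**, 824–832, 2011.] We remove the first two hypotheses. Suppose that the constraints are concave polynomials defining a nonempty compact set, and that the objective is convex on this set with a positive definite Hessian at the minimizer. Then some relaxation has the exact optimal value, even if no Lagrange multipliers exist. Its order is bounded in terms of the dimension $n$, the degree $d$ of the data, and a condition number $\kappa$ determined by the objective and the feasible set. Thus the bound does not depend on which constraints, or how many, describe the set. If the objective is convex on $\mathbb R^n$, the bound has the form $A(n,d)+C(d)\,n\sqrt\kappa$, where $A(n,d)$ is not explicit. The exponent of $\kappa$ cannot be lowered in general.

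**Key words.** convex polynomial optimization, Lasserre hierarchy, finite convergence, constraint qualification, degree bounds

**AMS subject classifications.** 90C22, 90C23, 90C25, 14P10

**1. Polynomial optimization and the rank of the Lasserre hierarchy.** Our subject is the problem

$$p_{\min}=\min\{p_0(x): x\in\mathcal F\},\qquad \mathcal F:=\{x\in\mathbb R^n : p_i(x)\ge0\ \ (i\in\mathcal I)\},\tag{1.1}$$

where $p_0$ and the $p_i$ are real polynomials of degree at most $d$, with $d\ge2$. The index set $\mathcal I$ may be infinite.

Let $\Sigma^2$ be the cone of sums of squares of polynomials. We write $\mathcal M_t$ for the set of finite sums

$$\sigma_0+\sum_i\sigma_ip_i,\qquad \sigma_0,\sigma_i\in\Sigma^2,\quad \deg\sigma_0\le 2t,\quad\deg(\sigma_ip_i)\le2t.$$

The quadratic module of the constraints is $\mathcal M:=\bigcup_t\mathcal M_t$. It is *Archimedean* if it contains $R^2-\|x\|^2$ for some $R$. The bounds of Lasserre [14] are

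$$\rho_t:=\sup\{\rho : p_0-\rho\in\mathcal M_t\}\le p_{\min}.\tag{1.2}$$

The hierarchy *converges finitely* if $\rho_t=p_{\min}$ for some $t$. Following [12], we call the least such $t$ its *rank*. We do not require the supremum in (1.2) to be attained; attainment is discussed in Corollary 4.2.

**1.1. Convex problems.** De Klerk and Laurent [12] proved finite convergence when $\mathcal I$ is finite and four conditions hold: $p_0$ and all $-p_i$ are convex, there is a Slater point, $\mathcal M$ is Archimedean, and $\nabla^2p_0$ is positive definite at the minimizer. (This is Theorem 3.2 of their preprint and Corollary 3.3 of the journal version.) We will need only the following.

ASSUMPTION 1. *Problem (1.1) has these properties:*

1. *The polynomials $p_i$ $(i\in\mathcal I)$ are concave, and $\mathcal F$ is nonempty and compact.*
2. *The polynomial $p_0$ is convex on $\mathcal F$.*
3. *At a minimizer $x^*$, the Hessian $\nabla^2p_0(x^*)$ is positive definite on the linear space $V$ parallel to the affine hull of $\mathcal F$.*

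Since $\mathcal I$ is arbitrary, semi-infinite constraints are allowed. So are linear or concave matrix inequalities $G(x)\succeq0$, through the polynomials $v^TG(x)v$. Lagrange multipliers need not exist, as one sees from

$$\min\{x+x^2 : -x^2\ge0\}.\tag{1.3}$$

Let $p_{\max}$ be the maximum of $p_0$ on $\mathcal F$. Let $\lambda$ be the minimum of $h^T\nabla^2p_0(x^*)h$ over unit vectors $h\in V$, and let $w$ be the minimal width of $\mathcal F$ within its affine hull. Put

$$\kappa:=\frac{p_{\max}-p_{\min}}{\lambda w^2},\tag{1.4}$$

with $\kappa:=0$ if $\mathcal F$ is a point. This number depends on $p_0$ and the set $\mathcal F$, but not on the description of $\mathcal F$. We prove the following.

- Under Assumption 1 the hierarchy converges finitely, and its rank is bounded by a function of $(n,d,\kappa)$ (Theorem 4.1).
- If in addition $p_0$ is convex on $\mathbb R^n$, the rank is at most $A(n,d)+C(d)\,n\sqrt\kappa$ (Theorem 5.2).
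- The order $\sqrt\kappa$ is attained by convex problems in a fixed dimension, with $d=4$, two constraints and a fixed quadratic objective (Theorem 5.4).

**1.2. Earlier work.** The theorem of [12] refines one of Lasserre [15]. Variants using the Hessian of the Lagrangian appear in the journal version of [12] and, for noncompact sets with an added sublevel constraint, in Jeyakumar, Pham and Li [10]. They presuppose Lagrange multipliers. For nonconvex problems, Nie [18] assumes the Archimedean property, linear independence of the active gradients, strict complementarity and second order sufficiency; see [8] for matrix constraints.

Đurašinović and Lasserre [4] need no Slater point and allow objectives that are convex only on $\mathcal F$. However, they require a ball constraint and *SOS-concave* constraints, for which Jensen's inequality holds in the relaxations. For objectives that are strongly convex on $\mathcal F$, Theorem 4.1 extends their finite convergence result to all concave constraints.

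Huang [7] recently bounded the rank under Nie's conditions. His bound involves the number of constraints and their Łojasiewicz constants, and it is superpolynomial in the reciprocal of the curvature. The optimal asymptotic rates announced in [2] also have constants that depend on the constraints. We are not aware of an earlier rank bound that holds uniformly over all concave descriptions of a given degree.

Several of our tools are borrowed. The combination of an averaged Hessian with the matrix Positivstellensatz comes from Helton and Nie [6] and Lasserre [15]. Nonconstructive degree bounds for that Positivstellensatz are used in [13]. Smoothing by a squared kernel is the method of Fang and Fawzi [5]. Certificates of fixed degree for $p_0-p_{\min}+\epsilon$ were used for equality constraints by Nie [17].

Throughout, $\mathcal B$ is the closed Euclidean unit ball.

**2. A Farkas lemma without regularity condition.** In Sections 2 and 3 we assume only part 1 of Assumption 1. Let $\mathcal C$ be the convex cone generated by $1$ and the $p_i$ $(i\in\mathcal I)$. Its elements are concave, are nonnegative on $\mathcal F$, and lie in $\mathcal M_d$. The next lemma expresses the classical absence of a duality gap for compact convex programs.

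LEMMA 2.1. *If an affine polynomial $\ell$ is positive on $\mathcal F$, then $\ell-g\ge0$ on $\mathbb R^n$ for some $g\in\mathcal C$.*

*Proof.* Take $x_0\in\mathcal F$ and a ball $D=x_0+R\mathcal B$ containing $\mathcal F$ in its interior. The set $Z=\partial D\cup\{x\in D:\ell(x)\le0\}$ is compact and disjoint from $\mathcal F$. Hence there are finitely many constraints, say $p_1,\dots,p_k$, and $\theta>0$, such that

$$\varphi:=\max\{0,-p_1,\dots,-p_k\}\ge\theta\quad\text{on }Z.$$

As $\varphi$ is convex and $\varphi(x_0)=0$, we have $\varphi(x)\ge\theta\|x-x_0\|/R$ outside $D$. Therefore $\ell+\mu\varphi\ge0$ on $\mathbb R^n$ for large $\mu$. This says that the convex functions $\ell,\ \ell-\mu p_1,\dots,\ell-\mu p_k$ are never all negative at the same point. By [20, Theorem 21.1], some convex combination of them is nonnegative on $\mathbb R^n$. $\square$

**3. Certificates of uniformly bounded degree.** An *SOS matrix* is a matrix $U^TU$, where $U$ has polynomial entries. We use two results on a set $\{h_1\ge0,\dots,h_r\ge0\}$ defined by polynomials.

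- (Schmüdgen [23].) If the set is compact, then the quadratic module generated by the products of the $h_j$ is Archimedean.
- (Scherer and Hol [22].) If the quadratic module generated by the $h_j$ is Archimedean, then every symmetric matrix polynomial that is positive definite on the set equals $S_0+\sum_jh_jS_j$ for some SOS matrices $S_j$.

Treating coefficients as variables gives a version with parameters.

PROPOSITION 3.1. *Let $\mathcal Q$ be a compact semialgebraic set of parameters $c$. Let $g_1,\dots,g_L\in\mathbb R[c,x]$, and let $G$ be a symmetric matrix over $\mathbb R[c,x]$. Suppose that:*

1. *the set $\{(c,x):c\in\mathcal Q,\ g_1(c,x)\ge0\}$ is compact;*
2. *$G(c,x)\succ0$ whenever $c\in\mathcal Q$ and all $g_j(c,x)\ge0$.*

*Then for each $c\in\mathcal Q$ we have $G(c,\cdot)=S_0+\sum_jg_j(c,\cdot)S_j$, with SOS matrices $S_j$ whose degrees are bounded independently of $c$.*

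*Proof.* By the finiteness theorem [3, Theorem 2.7.2], $\mathcal Q$ is a finite union of sets $\{h_1(c)\ge0,\dots,h_r(c)\ge0\}$, and it suffices to treat one of them. Consider the quadratic module of $\mathbb R[c,x]$ generated by the products of $h_1,\dots,h_r,g_1$, together with $g_2,\dots,g_L$. It is Archimedean by Schmüdgen's theorem. Represent $G$ by the theorem of Scherer and Hol, and then fix $c$. The $h_j(c)$ become nonnegative constants. $\square$

**3.1. The Archimedean property.** For polytopes the Archimedean property is known to be automatic [9]. We show that this holds for all concave constraints, at a degree that does not depend on them.

THEOREM 3.2. *For $0<\eta\le1$ there is an integer $t(n,d,\eta)$ with the following property. Under part 1 of Assumption 1, every affine polynomial $\ell$ with $|\ell|\le1$ on $\mathcal F$ satisfies*

$$1+\eta\pm\ell\in\mathcal M_{t(n,d,\eta)}.$$

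*Proof.* Lemma 2.1 gives

$$1+\eta/2\pm\ell=q_\pm+g_\pm,$$

where $g_\pm\in\mathcal C$, and the $q_\pm$ are convex, nonnegative on $\mathbb R^n$ and of degree at most $d$. Put $Q=q_++q_-$. Adding the two identities gives $3-Q\in\mathcal C$. It therefore suffices to write

$$q_\pm+\eta/2=\sigma_0^\pm+\sigma_1^\pm(3-Q)\tag{3.1}$$

with sums of squares whose degrees are bounded in terms of $(n,d,\eta)$.

Let $W$ be the space of vectors $h$ such that $Q$ is constant on every line with direction $h$. Since $0\le q_\pm\le Q$, the polynomials $q_\pm$ are bounded, hence constant, on these lines. So we may regard $q_\pm$ and $Q$ as polynomials on $\mathbb R^n/W\cong\mathbb R^k$. If $k=0$, then (3.1) is trivial.

Otherwise let $D=\{Q\le4\}\subseteq\mathbb R^k$. This closed convex set has interior points, because $Q\le3$ on $\mathcal F$. It is also bounded. Indeed, if $h$ is a recession direction of $D$, then $s\mapsto Q(x+sh)$ is nonincreasing for every $x$ [20, Theorem 8.6]. A nonincreasing nonnegative polynomial is constant, so $h=0$. By John's theorem we may choose affine coordinates in which $\mathcal B\subseteq D\subseteq k\mathcal B$.

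Let $\mathcal Q$ be the set of pairs $(a,b)$ of nonnegative polynomials on $\mathbb R^k$, of degree at most $d$, such that

$$a+b\le4\ \text{ on }\mathcal B,\qquad a+b\ge4\ \text{ outside }k\mathcal B.$$

This set is closed, bounded and semialgebraic, and it depends only on $(k,d)$. It contains $(q_+,q_-)$ and $(q_-,q_+)$. For $(a,b)\in\mathcal Q$, the inequality $3-a(x)-b(x)\ge0$ forces $x\in k\mathcal B$. Now (3.1) follows from Proposition 3.1 with $g_1=3-a(x)-b(x)$ and $G=a(x)+\eta/2$. $\square$

From now on, let

$$t_0:=t(n,d,1)+1,\qquad \mathcal L:=\{\ell\text{ affine} : |\ell|\le1/2\text{ on }\mathcal F\}.$$

Apply Theorem 3.2 to $2\ell$ and use $2(1-\ell^2)=(1-\ell)^2(1+\ell)+(1+\ell)^2(1-\ell)$. This gives

$$1-\ell^2\in\mathcal M_{t_0}\qquad(\ell\in\mathcal L).\tag{3.2}$$

Taking small multiples of the coordinates for $\ell$, we see that $\mathcal M$ is Archimedean.

LEMMA 3.3. *Let $s\ge1$ be an integer.*

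1. *If $u$ is a product of at most $2s$ members of $\mathcal L$, and $z,z'$ are affine, then $z^2+z'^2\pm2uzz'\in\mathcal M_{t_0+s}$.*
2. *Let $\epsilon>0$, and let $r$ be a polynomial of degree at most $2s$. Then $\epsilon+r\in\mathcal M_{t_0+s}$ if the coefficients of $r$ are sufficiently small, and also if $r$ vanishes on the affine hull of $\mathcal F$.*

*Proof.* Write $u=u_1u_2$, with at most $s$ factors in each of $u_1,u_2$. By (3.2) and the identity

$$1-(\ell_1\cdots\ell_k)^2=\sum_{j=1}^k(\ell_1\cdots\ell_{j-1})^2(1-\ell_j^2),$$

both $1-u_1^2$ and $1-u_2^2$ lie in $\mathcal M_{t_0+s-1}$. Part 1 follows from

$$z^2+z'^2\pm2uzz'=(u_1z\pm u_2z')^2+z^2(1-u_1^2)+z'^2(1-u_2^2).$$

For part 2, choose affine coordinates that belong to $\mathcal L$ and make the affine hull of $\mathcal F$ a coordinate subspace. Part 1 with $z=z'=1$ gives $1\pm u\in\mathcal M_{t_0+s}$ for every monomial $u$ of degree at most $2s$. This settles the case of small coefficients. If $r$ vanishes on the affine hull, then each of its monomials $u$ contains a coordinate that vanishes on $\mathcal F$. All multiples of that coordinate lie in $\mathcal L$, so $\epsilon'\pm u\in\mathcal M_{t_0+s}$ for every $\epsilon'>0$. $\square$

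**3.2. Passing to the affine hull.** Restrict all the polynomials in (1.1) to the affine hull of $\mathcal F$. Let $\rho'_t$ be the bounds (1.2) of the resulting problem in $\dim\mathcal F$ variables.

THEOREM 3.4. *Under part 1 of Assumption 1, for every objective $p_0$ of degree at most $d$ and every $t$,*

$$\rho_t\le\rho_t'\le\rho_{t+d+t_0}.$$

*Proof.* Restricting certificates gives the first inequality. For the second, take a certificate $p_0-\rho=\sigma_0+\sum_i\sigma_ip_i$ of order $t$ on the affine hull, omitting the $p_i$ that vanish identically there. Extend the sums of squares to $\mathbb R^n$ by composing with an affine projection. The difference of the two sides then has degree at most $2t+d$ and vanishes on the affine hull. By Lemma 3.3, $p_0-\rho+\epsilon\in\mathcal M_{t+d+t_0}$ for all $\epsilon>0$. $\square$

In the restricted problem, every constraint that is not identically zero is positive on the interior of the feasible set. So the lack of a Slater point costs at most $d+t_0$ levels of the hierarchy.

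**3.3. Positive definite matrix polynomials.**

THEOREM 3.5. *For $\Lambda\ge1$ there is an integer $\tau=\tau(n,d,\Lambda)$ with the following property. Suppose that part 1 of Assumption 1 holds and that $\mathcal F$ has interior points. Let $H$ be a symmetric $n\times n$ matrix polynomial of degree at most $d$ with $I\preceq H\preceq\Lambda I$ on $\mathcal F$. Then $z^THz\in\mathcal M_\tau$ for every vector $z$ of affine polynomials.*

*Proof.* The statement is invariant under affine changes of variables, so by John's theorem we may assume $\mathcal B\subseteq\mathcal F\subseteq n\mathcal B$. The coefficients of $H$ are then bounded by a number $\Gamma=\Gamma(n,d,\Lambda)$. Hence there is $\delta=\delta(n,d,\Lambda)\in(0,1]$ with $H\succeq\frac12I$ on $\mathcal F+\delta\mathcal B$.

Put $R=2n^{3/2}$ and $\eta=\delta/(2n+R)$. Since $x_i/(2n)\in\mathcal L$, we have $R^2-\|x\|^2\in\mathcal M_{t_0}$. Fix an $\eta$-net $u_1,\dots,u_L$ of the unit sphere, and let

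$$b_j:=h_{\mathcal F}(u_j)+n\eta\in[1,2n],$$

where $h_{\mathcal F}$ is the support function of $\mathcal F$. The range of $u_j^Tx$ on $\mathcal F$ is an interval of length at most $2n$. Mapping it onto $[-1,1]$ and applying Theorem 3.2 gives $b_j-u_j^Tx\in\mathcal M_{t(n,d,\eta)}$.

Let $P_b=\{x\in R\mathcal B: u_j^Tx\le b_j\text{ for all }j\}$. For $x\in P_b$ and a unit vector $u$, comparison with the nearest $u_j$ gives $u^Tx\le h_{\mathcal F}(u)+(2n+R)\eta$. Thus $P_b\subseteq\mathcal F+\delta\mathcal B$.

Consequently $(b,H)$ belongs to the set $\mathcal Q$ of all pairs such that $b\in[1,2n]^L$, the coefficients of $H$ are bounded by $\Gamma$, and $H\succeq\frac12I$ on $P_b$. This set is bounded and semialgebraic, and it depends only on $(n,d,\Lambda)$. It is also closed: if $b^k\to b$, $x\in P_b$ and $0<\theta<1$, then $\theta x\in P_{b^k}$ for large $k$. Proposition 3.1 now gives

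$$H=S_0+(R^2-\|x\|^2)S'+\sum_j(b_j-u_j^Tx)S_j,$$

with SOS matrices whose degrees are bounded in terms of $(n,d,\Lambda)$. Multiply by $z^T$ on the left and by $z$ on the right. $\square$

**4. Finite convergence without constraint qualification.** We need the Markov inequality of Wilhelmsen [25]. On a convex body $D$ of minimal width at least $w$, a polynomial $q$ of degree at most $d$ satisfies $\max_D\|\nabla q\|\le4d^2w^{-1}\max_D|q|$. Applied twice, it gives

$$\max_D\|\nabla^2q\|\le16d^4w^{-2}\max_D|q|.\tag{4.1}$$

We can now prove the main result.

THEOREM 4.1. *Under Assumption 1, there is an integer $t$ such that $\rho_t=p_{\min}$. It can be chosen to depend only on $n$, $d$ and an upper bound for $\kappa$.*

*Proof.* Restricting to the affine hull of $\mathcal F$, in orthonormal coordinates, preserves Assumption 1 and $\kappa$. If $\mathcal F$ is a point, then $\rho_0'=p_{\min}$. So by Theorem 3.4 we may assume that $\mathcal F$ has interior points. We also take $x^*=0$ and write $\Delta=p_{\max}-p_{\min}$.

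By optimality, $\ell(x):=\nabla p_0(0)^Tx$ is nonnegative on $\mathcal F$. Lemma 2.1 gives $g_j\in\mathcal C$ with $g_j\le\ell+1/j$ on $\mathbb R^n$, for $j=1,2,\dots$ On $\mathcal F$ we have $0\le g_j\le\ell+1$. As $\mathcal F$ has interior points, the coefficients of the $g_j$ are bounded, and a subsequence converges to a polynomial $g$.

This polynomial is concave, is nonnegative on $\mathcal F$, and satisfies $g\le\ell$ on $\mathbb R^n$. In particular $g(0)=0$ and $\nabla g(0)=\nabla p_0(0)$. Writing $g+\epsilon=g_j+(\epsilon+g-g_j)$ and using Lemma 3.3, we obtain

$$g+\epsilon\in\mathcal M_{t_0+d}\qquad\text{for all }\epsilon>0.\tag{4.2}$$

Put $q:=p_0-p_{\min}-g$. Then $q(0)=0$, $\nabla q(0)=0$, and $\nabla^2q\succeq\nabla^2p_0$ everywhere. Hence $q$ is convex on $\mathcal F$, and $0\le q\le\Delta$ there. By Taylor's formula,

$$q(x)=x^TH(x)x,\qquad H(x):=\int_0^1(1-s)\nabla^2q(sx)\,ds.\tag{4.3}$$

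By equivalence of norms, there is $c_d>0$ such that $\int_0^1(1-s)P(s)\,ds\ge c_dP(0)$ for every polynomial $P$ of degree at most $d$ that is nonnegative on $[0,1]$. Taking $P(s)=h^T\nabla^2q(sx)h$, we find

$$H(x)\succeq c_d\lambda I\qquad\text{whenever }\nabla^2p_0\succeq0\text{ on the segment }[0,x].\tag{4.4}$$

This applies to all $x\in\mathcal F$. On the other hand, (4.1) gives $H\preceq8d^4\Delta w^{-2}I$ on $\mathcal F$.

Apply Theorem 3.5 to $H/(c_d\lambda)$, with $z=x$ and any $\Lambda\ge8d^4\kappa/c_d$. It yields $q\in\mathcal M_{\tau(n,d,\Lambda)}$. Together with (4.2), this shows that $p_0-p_{\min}+\epsilon\in\mathcal M_t$ for all $\epsilon>0$, where $t=\max\{\tau(n,d,\Lambda),t_0+d\}$. $\square$

Lagrange multipliers matter only for attainment in (1.2). The following statement contains the theorem of [12], since Slater's condition provides multipliers. For the module with an added sublevel constraint, compare [10].

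COROLLARY 4.2. *Suppose that Assumption 1 holds, that $p_0$ is convex on $\mathbb R^n$, and that $\nabla^2p_0(x^*)\succ0$. Then $p_0-p_{\min}\in\mathcal M$ if and only if there are $y_i\ge0$, finitely many of them nonzero, with*

$$\nabla p_0(x^*)=\sum_iy_i\nabla p_i(x^*),\qquad y_ip_i(x^*)=0\quad(i\in\mathcal I).\tag{4.5}$$

*Proof.* Suppose $p_0-p_{\min}=\sigma_0+\sum_i\sigma_ip_i$. Every term vanishes at $x^*$, and the gradient of a sum of squares vanishes at its zeros. Differentiating gives (4.5) with $y_i=\sigma_i(x^*)$.

Conversely, assume (4.5), take $x^*=0$, and put $q=p_0-p_{\min}-\sum_iy_ip_i$. Then (4.3) holds, and $H\succ0$ on $\mathbb R^n$. By (3.2), $\mathcal M$ contains some $R^2-\|x\|^2$. The theorem of Scherer and Hol on the ball $R\mathcal B$ gives $q\in\mathcal M$. $\square$

For example, the hierarchy for (1.3) converges finitely, but the exact value is not attained in (1.2).

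REMARK 4.1. The remaining hypotheses cannot simply be dropped. For the Hessian condition this is shown in [12]. For the others, let $p$ be a convex quartic form that is not a sum of squares. Such forms exist by Blekherman [1], and Saunderson [21] gave an explicit one.

Compactness is needed, because the unconstrained problem with objective $p+\|x\|^2$ has $\rho_t=-\infty$ for all $t$.

Concavity of the constraints cannot be weakened to convexity of $\mathcal F$. Consider $\min\{x+x^2: x^3\ge0,\ 1-x^2\ge0\}$. When $\mathcal I$ is finite and $\mathcal F$ has interior points, $\mathcal M_t$ is closed [19]. Finite convergence would therefore imply (4.5), which fails here.

REMARK 4.2. In the generality of Theorem 4.1, the Hessian condition cannot be replaced by quadratic growth on $\mathcal F$. With $p$ as above, minimize $p_0=y+p(x)$ subject to

$$1-y\ge0,\qquad y-2v^Tx+\|v\|^2\ge0\quad(v\in\mathcal B).$$

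Here $\mathcal F=\{\|x\|^2\le y\le1\}$, $p_{\min}=0$, and $p_0\ge\frac12(\|x\|^2+y^2)$ on $\mathcal F$.

The cone $\mathcal M_t$ is generated by a compact set of polynomials $h^2$ and $h^2p_i$, each with positive integral over $\mathcal F$, so it is closed. Thus $\rho_t=0$ would give $p_0\in\mathcal M_t$. Setting $y=0$ removes the constraint with $v=0$ and leaves an identity $p=\sum_j\sigma_j\omega_j$, with $\sigma_j\in\Sigma^2$ and $\omega_j(0)>0$. The terms of lowest degree on the right cannot cancel, so $p\in\Sigma^2$, a contradiction.

**5. Complexity results.** We now determine how the rank grows with $\kappa$ when the objective is convex on $\mathbb R^n$.

**5.1. An upper bound on the rank.** In this subsection $A$ denotes constants depending only on $(n,d)$, and $C$ denotes constants depending only on $d$. Their values may change from line to line. The key step sharpens Theorem 3.5 for matrices that are bounded below on all of $\mathbb R^n$.

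PROPOSITION 5.1. *Suppose that part 1 of Assumption 1 holds, that $\mathcal F$ has interior points, and that $0\in\mathcal F$. Put $K=2(\mathcal F-\mathcal F)$. Let $H$ be a symmetric $n\times n$ matrix polynomial of degree at most $d$ with*

$$H\succeq I\ \text{ on }\mathbb R^n,\qquad H\preceq\Lambda I\ \text{ on }K.$$

*Then $z^THz\in\mathcal M_t$ for every vector $z$ of affine polynomials and every $t\ge A+Cn\sqrt\Lambda$.*

*Proof.* After a linear change of variables, we may assume $\mathcal B\subseteq K\subseteq\sqrt n\,\mathcal B$. The coefficients of $H$ are then bounded by $A\Lambda$, and the polar body satisfies $n^{-1/2}\mathcal B\subseteq K^\circ\subseteq\mathcal B$. Let $\|\cdot\|_K$ and $\|\cdot\|_*$ be the norms with unit balls $K$ and $K^\circ$. Since $\mathcal F\subseteq\frac12K$, we have $\xi^Tx\in\mathcal L$ for all $\xi\in K^\circ$.

*Step 1: a kernel.* Let $\psi_0(\xi)=\max\{0,1-\|\xi\|_*\}^n$. The gradient of $\|\cdot\|_*$ lies in $K$ almost everywhere, and $\int_{K^\circ}(1-\|\xi\|_*)^a\,d\xi=\operatorname{vol}(K^\circ)/\binom{n+a}{n}$. Hence

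$$\int\|\nabla\psi_0\|_K^2\le n^2\,\frac{3n(3n-1)}{2n(2n-1)}\int\psi_0^2\le3n^2\int\psi_0^2.$$

Convolve $\psi_0$ with a smooth, even probability density supported in a ball of radius at most $n^{-1/2}$. By Jensen's inequality this does not increase the left side. The function $\psi_0$ is $n^{3/2}$-Lipschitz, is supported in $\mathcal B$, and has $\psi_0(0)=1$. So the density can be chosen, depending only on $n$, such that the $L^2$ norm drops by at most a factor $2$.

After normalizing, we obtain a smooth, real, even function $\psi$ with

$$\operatorname{supp}\psi\subseteq2K^\circ,\qquad\int\psi^2=1,\qquad\int\|\nabla\psi\|_K^2\le12n^2,\qquad|\partial^\alpha\psi|\le A\quad(|\alpha|\le d).\tag{5.1}$$

Let $\hat\psi(y)=(2\pi)^{-n/2}\int\psi(\xi)e^{-i\xi^Ty}d\xi$. By Plancherel's theorem, $|\hat\psi|^2$ is an even probability density. Its moments of order at most $d$ are bounded by $A$, and its matrix of second moments is $\int\nabla\psi\nabla\psi^T$.

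*Step 2: smoothing.* Put $T=14d^2n\sqrt\Lambda+T_0$, where $T_0\ge1$ will be chosen large in terms of $(n,d)$. Note that $\Lambda\le T^2$. Define

$$E(x):=\int H(x+y/T)\,|\hat\psi(y)|^2dy-H(x),$$

a symmetric matrix polynomial of degree at most $d$. The odd moments vanish, so for $x\in\mathcal F$ Taylor expansion gives

$$\Big\|E(x)-\frac1{2T^2}\int D^2H(x)[\nabla\psi(\xi),\nabla\psi(\xi)]\,d\xi\Big\|\le\frac{A\Lambda}{T^4}.$$

If $\|h\|_K=\frac12$, the segment $[x-h,x+h]$ lies in $K$. The univariate Markov inequality and homogeneity therefore give $\|D^2H(x)[h,h]\|\le4d^4\Lambda\|h\|_K^2$ for all $h$. By (5.1), for large $T_0$,

$$\|E(x)\|\le\frac{24d^4n^2\Lambda}{T^2}+\frac A{T^2}\le\frac14\qquad(x\in\mathcal F).$$

Thus $\frac14I\preceq\frac12I-E\preceq\frac34I$ on $\mathcal F$, and Theorem 3.5 gives

$$z^T(\tfrac12I-E)z\in\mathcal M_{\tau(n,d,3)}.\tag{5.2}$$

*Step 3: a sum of squares.* Let $G(y)=H(y/T)-I$, which is positive semidefinite for all $y$. For smooth, compactly supported functions $\phi,\chi$ of $\xi$, define the real symmetric matrix

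$$[\phi,\chi]:=\operatorname{Re}\int G(y)\,\hat\phi(y)\overline{\hat\chi(y)}\,dy=\operatorname{Re}\int\big(G(-i\partial_\xi)\phi\big)\,\overline\chi\,d\xi.\tag{5.3}$$

The function $\phi_x(\xi)=\psi(\xi)e^{iT\xi^Tx}$ has Fourier transform $\hat\psi(y-Tx)$. Hence $[\phi_x,\phi_x]=H(x)+E(x)-I$. Put

$$\phi_{a,x}(\xi)=\psi(\xi)\frac{(iT\xi^Tx)^a}{a!},\qquad S_{ab}(x)=[\phi_{a,x},\phi_{b,x}].$$

The entries of $S_{ab}$ are forms of degree $a+b$ in $x$. The series $\sum_a\phi_{a,x}$ converges absolutely to $\phi_x$ in the $C^d$ norm, with supports in $2K^\circ$. Therefore $\sum_{a,b}S_{ab}=H+E-I$.

Let $N=\lceil44T\rceil$. Since $N\ge d$, comparing homogeneous parts shows that the terms with $a+b\le N$ already sum to $H+E-I$. Consequently

$$S:=\sum_{a,b\le N}S_{ab}=H+E-I+R,\qquad\text{where}\quad R:=\sum_{\substack{a,b\le N\\ a+b>N}}S_{ab}.\tag{5.4}$$

By the first formula in (5.3),

$$z^TSz=\int z^TG(y)z\,\Big|\sum_{a\le N}\hat\phi_{a,x}(y)\Big|^2dy.$$

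For each $y$, the integrand is a sum of squares in $x$ of degree at most $2N+2$. These form a closed convex cone, so $z^TSz\in\mathcal M_{N+1}$.

*Step 4: the remainder.* For $j\ge1$, let $\Pi_j$ be the convex hull of the products $(\xi_1^Tx)\cdots(\xi_j^Tx)$ with all $\xi_k\in K^\circ$. It is compact, convex and symmetric.

Let $a+b=j$. By the second formula in (5.3) and Leibniz's rule, each entry of $S_{ab}$ is a sum of at most $A$ terms

$$c\,\frac{T^j}{a!\,b!}\int\psi(\xi)\,\partial^\gamma\psi(\xi)\;x^\beta(\xi^Tx)^{j-|\beta|}\,d\xi,$$

with $|\beta|\le\min\{a,d\}$, $|\gamma|\le d$, and real $c$ satisfying $|c|\le A\Lambda(1+j)^d$. On the support of $\psi$ we have $\xi/2\in K^\circ$, and the coordinate vectors divided by $\sqrt n$ lie in $K^\circ$. Hence each entry of $S_{ab}$ belongs to

$$A\Lambda(1+j)^d\frac{(2T)^j}{a!\,b!}\;\Pi_j.$$

For $j>N$, the sum of these scalar factors over $a+b=j$ is

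$$A\Lambda(1+j)^d\frac{(4T)^j}{j!}\le A\Lambda\Big(\frac{8eT}j\Big)^j\le A\Lambda\,2^{-j}.$$

The sum over all $j>N$ is at most $AT^22^{-44T}$, which is at most $1/(2n)$ for large $T_0$.

So each entry of $2nR$ is a convex combination of products of at most $2N$ members of $\mathcal L$. By Lemma 3.3, $z_k^2+z_l^2-4nR_{kl}z_kz_l\in\mathcal M_{t_0+N}$ for all $k,l$. Summing over $k,l$ and dividing by $4n$ gives

$$z^T(\tfrac12I-R)z\in\mathcal M_{t_0+N}.\tag{5.5}$$

Finally, (5.4) says that $H=S+(\frac12I-R)+(\frac12I-E)$. The proposition follows from Step 3, (5.5) and (5.2). $\square$

THEOREM 5.2. *Suppose that Assumption 1 holds and that $p_0$ is convex on $\mathbb R^n$. Then $\rho_t=p_{\min}$ for all*

$$t\ge A(n,d)+C(d)\,n\sqrt\kappa.$$

*Proof.* Make the same reductions as in the proof of Theorem 4.1, and let $g$, $q$ and $H$ be as there. Now $q$ is convex and nonnegative on $\mathbb R^n$, and (4.4) holds for all $x$.

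For $a\in\mathcal F$, the polynomial $s\mapsto q(sa)$ takes values in $[0,\Delta]$ on $[0,1]$. It is therefore at most $C\Delta$ on $[-4,4]$. For $a,b\in\mathcal F$, convexity gives

$$0\le q(2a-2b)\le\tfrac12q(4a)+\tfrac12q(-4b)\le C\Delta.$$

By (4.1) on $K=2(\mathcal F-\mathcal F)$, we get $H\preceq C\Delta w^{-2}I$ on $K$. Proposition 5.1 applies to $H/(c_d\lambda)$, with $z=x$ and $\Lambda=C\kappa$. Hence $q\in\mathcal M_t$ for $t\ge A+Cn\sqrt\kappa$, and (4.2) completes the proof. $\square$

**5.2. Lower bounds on the rank.** In [12], a limit argument with a convex form $p\notin\Sigma^2$ shows that the rank is unbounded. We make this quantitative by means of Bernstein's inequality. The use of such inequalities for degree lower bounds goes back to Stengle [24].

LEMMA 5.3. *Let $p\notin\Sigma^2$ be a quartic form. Let $r$ be a polynomial with no terms of degree less than $5$, and let $\omega$ be a polynomial with $\omega(0)=1$ and $\nabla\omega(0)=0$. There is $c>0$ such that, for $0<\delta\le1$, any identity*

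$$\delta^2\|u\|^2+p(u)+r(u)=\sigma_0(u)+\omega(u)\sigma_1(u)$$

*with $\sigma_0,\sigma_1\in\Sigma^2$ of degree at most $2t$, where $t\ge1$, has $t\ge c/\delta$.*

*Proof.* We may assume $t\delta\le1$. Implied constants will depend only on $p$, $r$ and $\omega$. Write $\sigma_0=\|g\|^2$ and $\sigma_1=\|h\|^2$, where $g,h$ are vectors of polynomials of degree at most $t$. Subscripts on $g$, $h$ and $\omega$ denote homogeneous parts.

Fix $a>0$ with $\omega\ge\frac12$ on $a\mathcal B$. On this ball, $\|g(u)\|$ and $\|h(u)\|$ are $O(\delta\|u\|+\|u\|^2)$. So $g_0=h_0=0$, and $g_1,h_1$ have norm $O(\delta)$ on the unit sphere.

For unit vectors $u$ and $e$, consider the univariate polynomial

$$\gamma(s)=s^{-2}e^T\big(g(su)-sg_1(u)\big),$$

and let $\Gamma=\max_{[-a,a]}|\gamma|$. For $a/(4t)\le|s|\le a$ we have $|\gamma(s)|=O(1+\delta/|s|)=O(1)$. Bernstein's inequality gives $|\gamma'|\le2t\Gamma/a$ on $[-a/2,a/2]$. It follows that $\Gamma\le O(1)+\Gamma/2$. Hence $\Gamma=O(1)$ and $e^Tg_3(u)=\gamma'(0)=O(t)$. The same argument applies to $h$.

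The quartic part of the identity reads

$$p=\|g_2\|^2+\|h_2\|^2+2g_1^Tg_3+2h_1^Th_3+\omega_2\|h_1\|^2.$$

So $p$ is within $O(\delta t)$ of a quartic form in $\Sigma^2$, in the maximum norm on the unit sphere. These forms make up a closed cone that does not contain $p$. Therefore $\delta t$ is bounded below. $\square$

Fix a convex quartic form $p\notin\Sigma^2$. After adding a small multiple of $\|x\|^4$, we may assume that it is positive definite. For $0<\delta\le1$, consider

$$\min\{\,y+y^2+\|x\|^2\ :\ y-p(x/\delta)\ge0,\ \ 1-y\ge0\,\}.\tag{5.6}$$

THEOREM 5.4. *The problems (5.6) satisfy the hypotheses of Theorem 5.2 and have Slater points. As $\delta\to0$, one has $\kappa=\Theta(\delta^{-2})$, and the rank is $\Theta(\sqrt\kappa)$.*

*Proof.* The feasible set is the image of the fixed convex body $\{p(u)\le y\le1\}$ under $(u,y)\mapsto(\delta u,y)$. So $w=\Theta(\delta)$, and $(0,\frac12)$ is a Slater point. The minimizer is the origin, $\lambda=2$, and $p_{\max}-p_{\min}=\Theta(1)$. This gives the order of $\kappa$, and Theorem 5.2 gives the upper bound on the rank.

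If $\rho_t=p_{\min}=0$, then the objective lies in $\mathcal M_t$, because this cone is closed [19]. Substituting $x=\delta u$ and $y=p(u)$ in a certificate yields

$$\delta^2\|u\|^2+p+p^2=\sigma_0+(1-p)\sigma_1,$$

with sums of squares of degree at most $8t$. Lemma 5.3 gives $4t\ge c/\delta$. $\square$

In [12], the least eigenvalue of the Hessian is proposed as a condition number for the rank. In (5.6) the objective, the dimension, the degree and the number of constraints are all fixed. So this eigenvalue does not control the rank by itself, and (1.4) shows that it suffices to supplement it by the range of the objective and the width of $\mathcal F$.

**6. Conclusion and summary.** For concave constraints defining a nonempty compact set, the Archimedean property is automatic (Theorem 3.2), and the lack of a Slater point delays the hierarchy by a number of levels bounded in terms of $(n,d)$ (Theorem 3.4). Both hypotheses can therefore be removed from the finite convergence theorem of de Klerk and Laurent. It suffices that the objective be convex on the feasible set, with a positive definite Hessian at the minimizer. The rank is then bounded in terms of $(n,d,\kappa)$ alone (Theorem 4.1). If the objective is also convex on $\mathbb R^n$, the rank is at most $A(n,d)+C(d)\,n\sqrt\kappa$, and the exponent of $\kappa$ is optimal in general (Theorems 5.2 and 5.4).

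Three questions are left open. The constant $A(n,d)$ comes from Proposition 3.1, and we have no explicit estimate for it. We have not shown that the factor $n$ is necessary. Finally, we have not proved the order $\sqrt\kappa$ for objectives that are convex only on the feasible set.
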